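# A direct proof of Singer's duality theorems for constrained convex optimization

Claude

*Autonomous unpublished manuscript*

Let $F,X$ be locally convex spaces with $X^*\neq\{0\}$, let $\Gamma:X\to2^F$ be a convex multifunction and let $h:F\to\bar R$ be convex. Singer proved a duality formula for $\inf_{y\in\Gamma(x_0)}h(y)$ when $\Gamma$ is upper and $h$ is lower semi-continuous, and a second theorem on attainment of the dual supremum. We obtain both by one short argument, in which $x_0$ is separated from the inverse image of a level set of $h$. The primal functional is not used. It is enough that $h$ be quasi-convex and that the relevant inverse images be closed or, for attainment, open.

## 1. Introduction

All linear spaces below are real, and $\bar R=[-\infty,+\infty]$, $\inf\emptyset=+\infty$. For a multifunction $\Gamma:X\to2^F$, a point $y\in F$ and a set $G\subset F$, write

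$$\Gamma^{-1}(y)=\{x\in X\mid y\in\Gamma(x)\},\qquad \Gamma^{-1}(G)=\bigcup_{y\in G}\Gamma^{-1}(y).$$

One calls $\Gamma$ *convex* if $\operatorname{Graph}\Gamma=\{(x,y)\mid y\in\Gamma(x)\}$ is convex. It is *upper semi-continuous* if $\Gamma^{-1}$ takes closed sets to closed sets, and *lower semi-continuous* if $\Gamma^{-1}$ takes open sets to open sets. A functional $h:F\to\bar R$ is *quasi-convex* if the sets $\{h\le r\}$, $r\in R$, are convex. Their increasing unions $\{h<s\}$, $s\in\bar R$, are then convex too. Every convex functional is quasi-convex.

Given $x_0\in X$, put

$$\alpha=\inf_{y\in\Gamma(x_0)}h(y),\qquad \beta(\Phi)=\inf_{\substack{y\in F\\ \Phi(x_0)\in\Phi(\Gamma^{-1}(y))}}h(y)\quad(\Phi\in X^*). \tag{1.1}$$

The main results of I. Singer's paper [7] are the following.

THEOREM 1.1 ([7], Theorem 3.1). *Suppose that $F$ and $X$ are locally convex, $X^*\ne\{0\}$, $\Gamma$ is convex and upper semi-continuous, and $h$ is convex and lower semi-continuous. Then*

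$$\alpha=\sup_{0\ne\Phi\in X^*}\beta(\Phi). \tag{1.2}$$

The condition $X^*\neq\{0\}$ is tacit in [7]. Without it the supremum is over the empty set, and (1.2) fails whenever $\alpha>-\infty$.

THEOREM 1.2 ([7], Theorem 3.2). *Suppose that $F$ and $X$ are locally convex, $\Gamma$ is convex and lower semi-continuous with $\bigcup_{x\in X}\Gamma(x)=F$, and $h$ is finite, continuous and convex with $\inf_F h<\alpha$. Then* (1.2) *holds and its supremum is attained.*

The proofs in [7] go through the primal functional $f(x)=\inf_{y\in\Gamma(x)}h(y)$. For Theorem 1.1, one lemma shows that $f$ is convex and another that it is lower semi-continuous. A duality theorem from an earlier paper is then applied to $f$, and the result is rewritten in terms of $h$. Theorem 1.2 requires a second imported duality theorem. Later work offers alternatives for these steps: see [3], §4, for the properties of $f$, and [5] for the duality theory of quasi-convex functionals. A proof assembled from them still passes from $h$ to $f$ and back. We shall see that this passage can be omitted, together with both lemmas and both imported theorems.

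The tools we use are classical. Formula (1.2) is an instance of *surrogate duality* (see [2], [9]). The idea of proving such a formula by separating a point from the image of a level set goes back at least to Luenberger [4]. Borwein [1] treated quasi-convex programmes in a paper on convex multifunctions, and Singer [8] later built a general theory of surrogate duality. What we offer is the reduction of Theorems 1.1 and 1.2 to a single use of this idea. We know of no published proof of them in this form. However, we have not been able to consult the full texts of [1], [4] and [8], and the argument may be implicit there.

In §2 we record the standard separation lemma. Section 3 contains the proof of the two theorems, and §4 specializes it to linear and convex systems.

## 2. A separation lemma

The next lemma is textbook material (cf. [6], Theorem 3.4). We include its usual proof, so that the only result taken on trust is the Hahn–Banach extension theorem ([6], Theorem 3.2): *if a linear functional on a subspace of $X$ is dominated there by a sublinear $p:X\to R$, then it has a linear extension to $X$ dominated by $p$.*

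LEMMA 2.1. *Let $X$ be locally convex, let $C\subset X$ be convex and either open or closed, and let $x_0\in X\setminus C$. If $C$ is empty, assume that $X^*\ne\{0\}$. Then some $\Phi\in X^*$, $\Phi\neq0$, satisfies*

$$\Phi(x)<\Phi(x_0)\qquad(x\in C). \tag{2.1}$$

Proof. For $C=\emptyset$ any $\Phi\ne0$ will do. If $C$ is closed, choose an open convex neighbourhood $V$ of $0$ with $(x_0-V)\cap C=\emptyset$, and replace $C$ by the larger open convex set $C+V$, which still omits $x_0$. So we may take $C$ open and, after translating $C$ and $x_0$, assume that $0\in C$.

The gauge $p$ of $C$ is sublinear and non-negative, and $C=\{p<1\}$. Hence $p(x_0)\ge1$, and $p$ dominates the functional $tx_0\mapsto t$ on $Rx_0$. Extend it to a linear $\Phi\le p$ on $X$. Then $\Phi<1=\Phi(x_0)$ on $C$, and $\Phi$ is continuous because $|\Phi|<1$ on $C\cap(-C)$. ■

## 3. Duality theorems

THEOREM 3.1. *Let $F$ be a linear space, $X$ a locally convex space with $X^*\ne\{0\}$, $\Gamma:X\to2^F$ a convex multifunction, $h:F\to\bar R$ quasi-convex, and $x_0\in X$.*

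a) *If $\Gamma^{-1}(\{h\le r\})$ is closed for every real $r<\alpha$, then* (1.2) *holds.*

b) *If $\Gamma^{-1}(\{h<\alpha\})$ is open, then* (1.2) *holds and its supremum is attained.*

Proof. Each $y\in\Gamma(x_0)$ satisfies $\Phi(x_0)\in\Phi(\Gamma^{-1}(y))$, so $\beta(\Phi)\le\alpha$ for all $\Phi$.

For the opposite inequality, let $G=\{h\le r\}$ with any real $r<\alpha$ in case a), and let $G=\{h<\alpha\}$ in case b). The set $C=\Gamma^{-1}(G)$ is convex, being the projection to $X$ of the convex set $\operatorname{Graph}\Gamma\cap(X\times G)$. It is closed or open by hypothesis, and it omits $x_0$ because $h\geq\alpha$ on $\Gamma(x_0)$. Take $\Phi\ne0$ as in Lemma 2.1.

If $y\in G$, then $\Gamma^{-1}(y)\subset C$, so $\Phi(x_0)\notin\Phi(\Gamma^{-1}(y))$ by (2.1). Thus the infimum defining $\beta(\Phi)$ runs only over points outside $G$. This gives $\beta(\Phi)\ge r$ in case a), where $r<\alpha$ was arbitrary, and $\beta(\Phi)\ge\alpha$ in case b). ■

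Proof of Theorem 1.1. The sets $\{h\le r\}$ are closed, hence so are their inverse images under $\Gamma$, and a) applies. ■

Proof of Theorem 1.2. The set $\{h<\alpha\}$ is open, hence so is its inverse image $C$. The conditions $\inf_Fh<\alpha$ and $\bigcup_x\Gamma(x)=F$ make $C$ non-empty, so Lemma 2.1 supplies a non-zero $\Phi$ with no prior assumption on $X^*$. Thus b) applies. ■

REMARK 3.1. a) Infinite values need no separate treatment. If $\alpha=-\infty$, the first sentence of the proof of Theorem 3.1 already gives the conclusion. If $\alpha=+\infty$, for instance when $\Gamma(x_0)=\emptyset$, the proof applies as written.

b) When $X^*\ne\{0\}$, the conditions $\inf_Fh<\alpha$ and $\bigcup_x\Gamma(x)=F$ may be dropped from Theorem 1.2, and $h$ need only be quasi-convex and upper semi-continuous.

c) Geometrically, $\beta(\Phi)$ is the infimum of $h$ on $\Gamma(H)=\bigcup_{x\in H}\Gamma(x)$, where $H$ is the hyperplane $\{\Phi=\Phi(x_0)\}$. The proof rests on the fact that $\Gamma(H)$ misses $G$ exactly when $H$ misses $\Gamma^{-1}(G)$. By (2.1), it works equally well with the half-space $\{\Phi\ge\Phi(x_0)\}$ in place of $H$.

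REMARK 3.2. The $\varepsilon$-arguments of [7], §2, arise because the infimum defining $f(x)$ need not be attained. The level sets of the primal functional are

$$\{f\le r\}=\bigcap_{\varepsilon>0}\Gamma^{-1}(\{h\le r+\varepsilon\}),$$

and these are not the sets about which the hypotheses speak. Separating $x_0$ from $\Gamma^{-1}(\{h\le r\})$ itself avoids them.

The one separation that remains is inherent in the statement. Take $F=X$ and $\Gamma(x)=\{x\}$, and let $h$ be $0$ on a closed convex set $C\not\ni x_0$ and $+\infty$ elsewhere. Then Theorem 1.1 asserts that some closed hyperplane through $x_0$ misses $C$.

## 4. Linear systems and convex systems

As in [7], §4, let $u:F\to X$ and $\Omega\subset X$ be of one of two kinds:

- *Linear system:* $u$ is linear and $\Omega$ is convex.
- *Convex system:* $X$ is ordered by a convex cone $X_+\ni0$, $u$ is convex for this order, and $\Omega=-X_+$.

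In either case $\Gamma(x)=u^{-1}(x+\Omega)$ has the convex graph $\{(x,y)\mid u(y)-x\in\Omega\}$, and $\Gamma^{-1}(G)=u(G)-\Omega$.

REMARK 4.1. *Let $X$ be locally convex with $X^*\neq\{0\}$, let $h$ be quasi-convex, and put $\alpha=\inf\{h(y)\mid u(y)\in x_0+\Omega\}$. If $u(\{h\le r\})-\Omega$ is closed for every real $r<\alpha$, or if $u(\{h<\alpha\})-\Omega$ is open, then*

$$\alpha=\sup_{0\ne\Phi\in X^*}\ \inf_{\substack{y\in F\\ \Phi(u(y))\in\Phi(x_0+\Omega)}}h(y), \tag{4.1}$$

*and in the second case the supremum is attained.* This is Theorem 3.1 with $\Gamma^{-1}(y)=u(y)-\Omega$.

In [7], Remark 4.3, hypotheses that involve only the level sets of $h$ are handled by citing separate lemmas from another paper. Here they are covered by the main theorem, since a difference of two sets is closed if one is compact and the other closed, and open if either is open.

REMARK 4.2. *For a convex system, under the hypotheses of Remark* 4.1,

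$$\alpha=\sup_{\substack{\Psi\in X^*\\ \Psi\ge0}}\ \inf_{\substack{y\in F\\ \Psi(u(y))\le\Psi(x_0)}}h(y), \tag{4.2}$$

*again with attainment in the second case.* Indeed, the inequality $\ge$ is clear. For the converse, take $G$ and $\Phi$ from the proof of Theorem 3.1. If $G=\emptyset$, use $\Psi=0$. Otherwise $\Phi$ is bounded above on the non-empty set $u(G)+X_+$, so $\Psi=-\Phi$ is non-negative on $X_+$. By (2.1), $\Psi(u(y))>\Psi(x_0)$ for every $y\in G$. In both situations the infimum in (4.2) runs over points outside $G$, and we conclude as before.
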